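# The correction step of three-block ADMM cannot be dropped in latent variable graphical model selection

Claude

*Autonomous unpublished manuscript*

**Abstract** The direct extension of the alternating direction method of multipliers (ADMM) to three blocks can diverge, yet it is widely trusted on the applications that motivated it. We prove that it fails on one of them, latent variable Gaussian graphical model selection. Fix the penalty parameter, the order of the blocks and a dual step factor in $(0,(1+\sqrt5)/2)$. Then, for an open set of data, the method does not converge from almost any point in a neighborhood of the unique solution, and no constant under-relaxation helps. The sparse and low-rank tangent spaces at this solution can be arbitrarily close to orthogonal.

We also classify the constant nonsingular $2\times2$ corrections of the two essential primal variables. Either the convergence condition of He and Yuan holds for small step sizes, or the same application has instances whose solution is an unstable fixed point for every step size. Finally, when the likelihood block comes first or last and the solution is strictly complementary, we give a bound on coherence and conditioning under which the uncorrected method converges locally for every penalty parameter.

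**Keywords** Convex programming · Alternating direction method of multipliers · Prediction-correction · Graphical models · Divergence

**Mathematics Subject Classification** 90C25 · 65K05 · 62H22

## 1 Introduction

We consider the model
$$\min\{\theta_1(x_1)+\theta_2(x_2)+\theta_3(x_3)\mid x_1+x_2+x_3=0\},\tag{1.1}$$
where the $\theta_i$ are closed proper convex functions on a Euclidean space. A standard application is the estimator of Chandrasekaran, Parrilo and Willsky [3] for Gaussian graphical models with latent variables:
$$\min\{\langle\Sigma,R\rangle-\log\det R+\tau_1\|S\|_1+\tau_2\operatorname{tr}L\mid R-S+L=0,\ L\succeq0\}.\tag{1.2}$$
The variables are symmetric $n\times n$ matrices, and $\|\cdot\|_1$ is the entrywise norm. The *data* are a covariance matrix $\Sigma\succ0$ and weights $\tau_1,\tau_2>0$. Model (1.2) has the form (1.1) with blocks $R,-S,L$, taken in any fixed order. We label blocks either by their positions $1,2,3$ or by the letters $R,S,L$.

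Given $v=(x_2,x_3,\lambda)$ and a penalty parameter $\beta>0$, one Gauss–Seidel sweep on the augmented Lagrangian produces
$$\begin{aligned}
u_1&=\operatorname{prox}_{\theta_1/\beta}(\lambda/\beta-x_2-x_3),\\
u_2&=\operatorname{prox}_{\theta_2/\beta}(\lambda/\beta-u_1-x_3),\\
u_3&=\operatorname{prox}_{\theta_3/\beta}(\lambda/\beta-u_1-u_2).
\end{aligned}\tag{1.3}$$
We study the schemes that continue with
$$\binom{x_2^+}{x_3^+}=\binom{x_2}{x_3}-\alpha N\binom{x_2-u_2}{x_3-u_3},\qquad
\lambda^+=\lambda-\alpha\gamma\beta(u_1+u_2+u_3),\tag{1.4}$$
where $N\in\mathbb R^{2\times2}$ is nonsingular and $\alpha,\gamma>0$. The direct extension of ADMM has $N=I$ and $\alpha=\gamma=1$. Chen, He, Ye and Yuan [4] showed that it can diverge. He and Yuan [7] restored convergence by taking $\gamma=1$, a suitable $\alpha$, and
$$N=\begin{pmatrix}1&-(1-\tau)\\ \tau&1\end{pmatrix},\qquad \tau\in[0,1].\tag{1.5}$$
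This family contains the Gaussian back substitution of [6]. Its analysis rests on a sufficient condition, which requires a certain matrix $H$ to be symmetric positive definite; see also [8].

Two questions remain. Is a correction needed on the applications that motivate [7], such as (1.2), or does their structure protect the direct extension? And is the condition on $H$ a requirement of the algorithm, or only of the proof?

There are reasons to hope for protection. The direct extension converges when two coefficient matrices have orthogonal ranges [4], and identifiability in (1.2) asks the sparse and low-rank components to be well separated [3]. It converges for every $\beta$ when the last block is a squared Euclidean norm with identity coefficient [13]. It also converges for small $\beta$ under strong convexity of one block [2, 11], and for a small data-dependent dual step under an error bound [9]. On the negative side, the examples in [4] and the recent one of Xu and Wang [18] have objectives or coefficient matrices chosen freely. For (1.2), Ma, Xue and Zou [14] obtained convergence by passing to two-block schemes.

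Exact classifications of convergent methods are known for two-operator splittings without lifting [16, 17]. For more operators, the averaged splittings with minimal lifting are characterized in [1]. These results concern whole classes of operators or functions, and not a single application.

We answer both questions for (1.2), with any fixed $\beta$ and any order of the blocks.

1. **The direct extension fails** (Theorem 2). Let $N=I$ and $0<\gamma<(1+\sqrt5)/2$. There is an open set of data such that, for every $\alpha\in(0,1]$, almost every starting point near the solution gives a bounded nonconvergent sequence. The coherence $\chi$ between the sparse and low-rank tangent spaces can be arbitrarily small.
2. **The condition on $H$ is necessary for stability** within the class (1.4) (Theorem 1). If it fails, then for an open set of data the solution is an unstable fixed point for every $\alpha>0$.

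We also identify a regime in which the direct extension is locally safe (Theorem 3). Suppose that $R$ is updated first or last, the solution is strictly complementary, and $\chi^2\operatorname{cond}(R)<1/36$. Then the method converges locally linearly for every $\beta$.

The counterexamples place a small unstable problem in the last column of the matrices. The $\ell_1$ term then limits the growth of the oscillation, and a cone condition prevents the iterates from falling back onto the solution.

Section 2 collects the tools, and Section 3 constructs the small problem. Section 4 embeds it in (1.2) and classifies the corrections. Nonconvergence is proved in Section 5 and local convergence in Section 6. Section 7 discusses the scope of the results.

## 2 Preliminaries

Replacing $(x_i,\lambda)$ by $(\sqrt\beta x_i,\lambda/\sqrt\beta)$ and dividing the data by $\sqrt\beta$ reduces the scheme for (1.2) to the case $\beta=1$. We assume $\beta=1$ from now on. Symmetric matrices carry the Frobenius inner product, and $\rho(\cdot)$ denotes the spectral radius.

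### 2.1 Prediction-correction form

Let $a_i$ be the argument of the $i$th proximal map in (1.3), so that $p_i=a_i-u_i\in\partial\theta_i(u_i)$. Put
$$\tilde v=(u_2,u_3,p_1),\qquad g=(p_2-p_1,\ p_3-p_1,\ u_1+u_2+u_3),$$
$$Q=\begin{pmatrix}1&0&0\\1&1&0\\-1&-1&1\end{pmatrix},\qquad
H_0=\begin{pmatrix}1&0\\1&1\end{pmatrix}N^{-1},\qquad
H=\begin{pmatrix}H_0&0\\0&1/\gamma\end{pmatrix}.$$
The iteration map $T_\alpha:v\mapsto v^+$ is then given by
$$g=Q(v-\tilde v),\qquad T_\alpha(v)=v-\alpha H^{-1}g.\tag{2.1}$$
Its fixed points are the KKT points, which form a convex set. Moreover, $T_\alpha=(1-\alpha)I+\alpha T_1$.

The convergence condition of [7] requires $H$ and $G=Q+Q^T-\alpha Q^TH^{-1}Q$ to be symmetric positive definite (SPD). For a KKT point $v^*$, monotonicity of the $\partial\theta_i$ gives $\langle g,\tilde v-v^*\rangle\ge0$. Under the condition, (2.1) therefore yields
$$\|v^{k+1}-v^*\|_H^2\le\|v^k-v^*\|_H^2-\alpha\|v^k-\tilde v^k\|_G^2,\tag{2.2}$$
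and $v^k$ converges to a KKT point, as in [7, Theorems 1 and 2]. Since $Q+Q^T\succ0$, the condition holds for small $\alpha$ exactly when $H_0$ is SPD.

### 2.2 Definitions

With $Y=-\lambda$, a feasible point of (1.2) satisfies the KKT conditions when
$$Y=R^{-1}-\Sigma\in\tau_1\partial\|S\|_1,\qquad Z:=\tau_2I+Y\succeq0,\qquad LZ=0.\tag{2.3}$$

**Definition 1** A KKT point is *strictly complementary* if $L+Z\succ0$ and $|Y_{ij}|<\tau_1$ whenever $S_{ij}=0$. Let $\Omega$ be the space of matrices supported on the support of $S$. Let $\mathcal T=\{X:(I-\Pi)X(I-\Pi)=0\}$, where $\Pi$ projects onto the range of $L$. The *coherence* $\chi$ is the cosine of the smallest angle between $\Omega$ and $\mathcal T$.

The inequality $\chi<1$ is the transversality condition of [3]. At a strictly complementary point, the three proximal maps are smooth near their arguments. Their derivatives are as follows.

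- $P_R=(I+\mathcal H)^{-1}$, where $\mathcal HX=R^{-1}XR^{-1}$.
- $P_S$ is the projection onto $\Omega$. The proximal map is entrywise soft thresholding at level $\tau_1$, and its argument is $-(S+Y)$.
- $P_L$ is the derivative at $L-Z$ of the projection onto the positive semidefinite cone. In an eigenbasis of $L-Z$ with eigenvalues $\ell_i$, it multiplies entry $(i,j)$ by $(\ell_i^++\ell_j^+)/(|\ell_i|+|\ell_j|)$. Its range is $\mathcal T$.

For any triple $P=(P_R,P_S,P_L)$ of linear maps, let $A(P)$ be the map obtained from $T_1$ by replacing the proximal maps with $P$. Its blocks are fixed polynomials in $P_R,P_S,P_L$. For the derivatives above, $A(P)$ is the Jacobian of $T_1$. Linearization of this kind is used for two blocks in [12].

**Definition 2** A triple $P$ is *admissible* if its members are symmetric with spectra in $[0,1]$, the spectrum of $P_R$ lies in $(0,1)$, and $P_S,P_L$ have no common nonzero fixed vector.

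### 2.3 Two spectral facts

For an eigenvector of $A(P)$ we again write $u_i=P_ia_i$ and $p_i=(I-P_i)a_i$. If $P$ is admissible, each $u_i^*p_i$ is real and nonnegative.

**Lemma 1** *If $P$ is admissible, then $1$ is not an eigenvalue of $A(P)$.*

*Proof* A fixed vector has $g=0$, so $p_i=\lambda$ for all $i$ and $\sum u_i=0$. Thus $\sum u_i^*p_i=0$, and in particular $u_R^*p_R=0$. This forces $a_R=0$, hence $u_R=\lambda=0$. Then $u_S=-u_L$ is fixed by both $P_S$ and $P_L$, so it vanishes. □

Suppose that $N=I$, and consider an eigenvalue $z\neq1$ with $|z|\ge1$. Put
$$r=u_1+u_2+u_3,\qquad w=1-1/z,\qquad \phi=1+\gamma/(z-1).$$
Then $x_j=u_j/z$ and $\lambda=-\gamma r/(z-1)$, so
$$p_i=-\phi r+w\sum_{j>i}u_j.\tag{2.4}$$
We have $|w|\le2$, $\operatorname{Re}w\ge|w|^2/2$, $\operatorname{Re}\phi\ge1-\gamma/2$ and $\phi w=1+(\gamma-1)/z$. The next lemma is a spectral form of the arguments in [2, 5, 11].

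**Lemma 2** *Let $N=I$ and $0<\gamma<(1+\sqrt5)/2$. There is $q_0=q_0(\gamma)>0$ such that $\rho(A(P))<1$ for every admissible $P$ with $\min_i\|P_i\|\le q_0$.*

*Proof* By Lemma 1, it suffices to exclude nonzero solutions of (2.4). Let $\|P_l\|\le q_0$, and let $i<j$ be the other two indices. Put
$$\mathcal E=\|u_l\|\,(\|r\|+\|wu_j\|+\|u_l\|).$$
Using $u_i=r-u_l-u_j$ in (2.4), we obtain, with absolute implied constants,
$$\sum_k u_k^*p_k=-\phi\|r\|^2-w\|u_j\|^2+r^*(wu_j)+O(\mathcal E),$$
$$0\le|w|^2u_j^*p_j=-\phi w\,(wu_j)^*r+O(\mathcal E).$$
The second relation gives $\operatorname{Re}r^*(wu_j)\le|\gamma-1|\|r\|\|wu_j\|+O(\mathcal E)$. Also $u_l^*p_l\ge(q_0^{-1}-1)\|u_l\|^2$. Hence
$$(q_0^{-1}-1)\|u_l\|^2+\Big(1-\frac\gamma2\Big)\|r\|^2+\frac12\|wu_j\|^2-|\gamma-1|\|r\|\|wu_j\|\le O(\mathcal E).$$
The quadratic form in $(\|r\|,\|wu_j\|)$ is positive definite because $(\gamma-1)^2<2-\gamma$. For small $q_0$ it follows that $u_l=r=u_j=0$, so the eigenvector is zero. □

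## 3 A small model problem

We now construct a quadratic problem with a switch. It is unstable when the switch is off. For $N=I$, it is stable when the switch is on.

### 3.1 Construction

Work in $\mathbb R^8=\mathbb C^2\oplus\mathbb C\oplus\mathbb C$, with components $(u',u'',u^\circ)$. Real and imaginary parts are listed consecutively. For $c\in(0,1)$, let
$$f_S=(1,0)^T,\qquad f_L=(c,\sqrt{1-c^2})^T,\qquad \Phi=(f_S,f_L),\qquad \Gamma=\Phi^T\Phi .$$
Take $d\in\mathbb C^2$ and positive numbers $\varepsilon,k_R,k_L,b_0,b_1,\mu$. Define $C\succ0$ and $L_0\succeq0$ on $\mathbb R^8$ by
$$\langle p,Cp\rangle=\frac{\|p'+\varepsilon\bar d\,p''\|^2}{\varepsilon k_R}+\varepsilon b_0|p''|^2+\big|\sqrt{\varepsilon b_1}\,p''+\sqrt\mu\,p^\circ\big|^2,\qquad
\langle p,L_0p\rangle=\frac{|f_L^Tp'|^2}{\varepsilon k_L}.$$
The real rank of $L_0$ is two. For $t\in[0,1]^2$, put
$$P_R^\circ=C(I+C)^{-1},\qquad P_S^\circ(t)=\operatorname{diag}(1,1,0,0,0,0,t_1,t_2),\qquad P_L^\circ=L_0(I+L_0)^{-1},\tag{3.1}$$
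and let $A^\circ(t)=A(P^\circ(t))$. We write $t=0$ for $(0,0)$ and $t=1$ for $(1,1)$. In these two cases all the maps are complex linear.

On the plane $x_1+x_2+x_3=0$, write $(x_2,x_3)^T=V(x_S,x_L)^T$. Define the entrywise product
$$H_c=(V^TH_0V)\circ\Gamma.$$
Call $c$ *suitable* if $H_c$ is nonsingular and not SPD. If $H_0$ is not SPD, then it is nonsymmetric or has a negative eigenvalue, so every $c$ close to $1$ is suitable. If $N=I$, every $c\in(0,1)$ is suitable. Indeed, $H_c$ is then nonsymmetric, and its symmetric part is positive definite by the Schur product theorem.

### 3.2 Spectrum

**Lemma 3** *Let $c$ be suitable. The other parameters can be chosen so that*

(a) *$A^\circ(0)$ has an eigenvalue with real part greater than $1$.*

*If $N=I$ and $0<\gamma<2$, they can be chosen so that, in addition:*

(b) *$\rho(A^\circ(1))<1$.*

(c) *There are a splitting $X_c\oplus X_h$, a norm $|x|=|x_c|+|x_h|$, a number $\vartheta\in(0,1)$ and maps $A_h(t)$ on $X_h$ such that, for all $t\in[0,1]^2$,*
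$$|A_h(t)|\le\vartheta,\qquad |A^\circ(t)-I\oplus A_h(t)|\le(1-\vartheta)/6 .$$

*Proof* **The eigenvalues near 1.** Let $t\in\{0,1\}$. By (2.1), a number $1+s$ close to $1$ is an eigenvalue exactly when
$$g=-s(H^{-1}+sQ^{-1})^{-1}\tilde v\tag{3.2}$$
has a nonzero solution with $u_i=P_i^\circ(u_i+p_i)$. The eigenvector is $v=\tilde v+Q^{-1}g$. Substitute
$$s=\varepsilon\sigma,\qquad u_i=(\xi_i,\varepsilon y_i,\sqrt\varepsilon\,\hat u_i),\qquad p_i=(\varepsilon\pi_i,\eta_i,\sqrt\varepsilon\,\hat p_i).$$
The relations between $u_i$ and $p_i$ become independent of $\varepsilon$:
$$\begin{aligned}
&\pi_R=k_R\xi_R-\bar d\eta_R,\quad y_R=d^T\xi_R+b_0\eta_R+\sqrt{b_1/\mu}\,\hat u_R,\quad \hat u_R=\sqrt{\mu b_1}\,\eta_R+\mu\hat p_R;\\
&\xi_L=f_Lf_L^T\pi_L/k_L,\quad y_L=\hat u_L=0;\\
&\xi_S\in\mathbb Cf_S,\quad f_S^T\pi_S=0,\quad y_S=0,\quad (1-t)\hat u_S=t\hat p_S.
\end{aligned}$$
After its rows are rescaled, (3.2) is a square linear system on this twelve-dimensional space. Its coefficients are analytic in $\sigma$. As $\varepsilon\to0$, they converge locally uniformly to those of
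$$\begin{aligned}
&(\pi_2-\pi_1,\pi_3-\pi_1)=-\sigma H_0(\xi_2,\xi_3),&&\textstyle\sum\xi_i=0,\\
&\eta_1=\eta_2=\eta_3=:\eta,&&\textstyle\sum y_i=-\sigma\eta/\gamma,\\
&\hat p_1=\hat p_2=\hat p_3,&&\textstyle\sum\hat u_i=0.
\end{aligned}$$

The last line gives $\hat u_R=t\sqrt{\mu b_1}\,\eta$. Given $\sum\xi_i=0$, the first equation is equivalent to
$$(\pi_S-\pi_R,\pi_L-\pi_R)=-\sigma V^TH_0V(\xi_S,\xi_L).$$
Write $\xi_S=x_Sf_S$ and $\xi_L=x_Lf_L$, so that $\xi_R=-\Phi x$ with $x=(x_S,x_L)^T$. Take the components of these two equations along $f_S$ and $f_L$, respectively. Their other components only determine the free parts of $\pi_S$ and $\pi_L$. The limit system reduces to
$$\begin{pmatrix}\sigma H_c+D&\bar h\\-h^T&\sigma/\gamma+b_0+tb_1\end{pmatrix}\binom x\eta=0,\tag{3.3}$$
where $D=k_R\Gamma+\operatorname{diag}(0,k_L)$ and $h=\Phi^Td$. Its determinant $\Delta_t(\sigma)$ is a cubic polynomial. By Hurwitz's theorem, each zero $\sigma$ of $\Delta_t$ gives an eigenvalue $1+\varepsilon\sigma+o(\varepsilon)$ of $A^\circ(t)$.

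**Part (a).** For $k_R=k_L=b_0=0$,
$$\Delta_0(\sigma)=\sigma\det H_c\,\big(\sigma^2/\gamma+h^TH_c^{-1}\bar h\big).$$
Since $H_c^{-1}$ is not Hermitian positive semidefinite, we can choose $d$ with $h^TH_c^{-1}\bar h\notin[0,\infty)$. Then $\Delta_0$ has a zero with positive real part. This persists for small positive $k_R,k_L,b_0$, and (a) follows for small $\varepsilon$.

**Part (c).** Let $N=I$. As $\varepsilon\to0$, the maps (3.1) tend, uniformly in $t$, to the direct sum of the triples
$$(I,f_Sf_S^T,f_Lf_L^T),\qquad(0,0,0),\qquad(q,t_j,0)\ \ (j=1,2),$$
where $q=\mu/(1+\mu)$.

For the first triple, $A$ is block triangular with diagonal blocks $f_Sf_S^T$, $f_Lf_L^T$ and $(1-\gamma)I$. To see this, use the coordinates $(x_2,x_3,\lambda)$, $(x_3,\lambda,x_2)$ or $(\lambda,x_2+x_3,x_2)$ according as $R$ is first, second or third. The points with $x_S\in\mathbb Cf_S$, $x_L\in\mathbb Cf_L$, $x_R=-x_S-x_L$ and $\lambda=0$ are fixed. So the eigenvalue $1$ is semisimple, of complex multiplicity two. For the second triple, $A=\operatorname{diag}(0,0,1)$.

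For $(q,t_j,0)$, the matrix $A$ is block triangular with one zero diagonal entry and one $2\times2$ block. This block acts on $(y,\lambda)$, where $y$ is the later of the variables $R,S$. It is affine in $t_j$. Its values at $t_j=0$ and $t_j=1$ are
$$\begin{pmatrix}0&0\\\gamma q&1-\gamma q\end{pmatrix},\ \begin{pmatrix}q&1-q\\0&1-\gamma\end{pmatrix}\quad\text{if $R$ precedes $S$},$$
$$\begin{pmatrix}0&q\\0&1-\gamma q\end{pmatrix},\ \begin{pmatrix}q&0\\\gamma(1-q)&1-\gamma\end{pmatrix}\quad\text{otherwise}.$$
Choose $\mu$ and $\omega$ with $\gamma q<\omega<1-|1-\gamma|$. The first pair consists of strict contractions for $\omega|y|+|\lambda|$, and the second of strict contractions for $\max\{\gamma|y|/\omega,|\lambda|\}$. A suitable weight on the remaining coordinate extends this to the full matrix.

Thus $A^\circ(t)$ tends to $I\oplus A_h(t)$, where $X_c$ has complex dimension three and the $A_h(t)$ are uniform strict contractions in one norm. This proves (c) for small $\varepsilon$, whatever the value of $b_1$.

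**Part (b).** Since $D\succ0$ and $H_c+H_c^T\succ0$, both zeros of $\det(\sigma H_c+D)$ have negative real part. We take $k_R/k_L$ small, so that they are distinct; at $k_R=0$, exactly one of them vanishes. As $b_1\to\infty$, two zeros of $\Delta_1$ tend to these, and the third is $-\gamma b_1+O(1)$.

Fix a large $b_1$; this does not affect $\Delta_0$. For small $\varepsilon$, we obtain three distinct eigenvalues of $A^\circ(1)$ that are close to $1$ and inside the unit disc. By the limit in part (c), all its other eigenvalues are also inside the disc. □

## 4 Necessity of the convergence condition

Fix the model problem of Lemma 3 and a number $\delta>0$. We build instances of (1.2) with $n=6m+3$. In this section and the next, $o(1)$ refers to operator norms as $m\to\infty$.

### 4.1 The instances

Write $\mathbb R^n=(\mathbb R^6\otimes\mathbb R^m)\oplus O\oplus\mathbb Re$, where $O=\mathbb R^2$ and $e$ is the last coordinate vector. Split the first summand into
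$$E=\mathbb R^6\otimes\mathbf 1,\qquad F=\mathbb R^6\otimes\mathbf 1^\perp.$$
Using $x\mapsto x\otimes\mathbf 1/\sqrt m$, identify $E\oplus O$ with the space $\mathbb R^8$ of Section 3. Let $\mathfrak G$ be the group permuting the $m$ copies of $\mathbb R^6$, and let $J_k$ be the $k\times k$ matrix of ones.

Let $S_0$ be the leading $6\times6$ block of $\delta C+L_0$. With respect to $(E\oplus O)\oplus F\oplus\mathbb Re$, define
$$\bar R=\delta C\oplus(S_0\otimes I)\oplus\delta^{-1},\qquad \bar L=L_0\oplus0\oplus0.$$
Let $\bar\Pi$ project onto the range of $\bar L$, which lies in $E$. The leading $6m\times6m$ block of $\bar R+\bar L$ is the sparse matrix $S_0\otimes I_m$.

Set $\tau_1=m^{-3/4}$, $\tau_2=1$ and $f=(1,1,0,0,0,0)^T\otimes\mathbf 1$. In the original coordinates, put
$$S=\bar R+\bar L+\sqrt{\tau_1}\,\big((J_6\otimes I_m)\oplus J_2\oplus0\big)+\tau_1(fe^T+ef^T).$$
Then $S=\bar R+\bar L+o(1)$. For large $m$, the support of $S$ consists of the following entries and their transposes:

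- the $m$ full diagonal $6\times6$ blocks, the full block on $O$, and the last diagonal entry;
- the entries joining the $j$th coordinate of $O$ to coordinate $4+j$ of each copy, for $j=1,2$;
- the entries of the last column where $f\ne0$.

There are $44m+5\le8n$ of them, and each has modulus at least $\tau_1$. We call the two entries joining $O$ to $e$, together with their transposes, the *switching entries*. They are zero in $S$.

Next we construct the multiplier. The matrix $Y_0=\tau_1\operatorname{sign}(S)$ has norm $O(\tau_1\sqrt m)=o(1)$. It commutes with $\mathfrak G$, so it preserves $F$ and $F^\perp$. Let $K_0$ be the Schur complement on $E$ of the restriction of $I+Y_0$ to $F^\perp$. Put
$$K=K_0-I+\bar\Pi|_E,\qquad Y=Y_0-\Big(K\otimes\frac{J_m-I_m}{m-1}\Big)\oplus0,\qquad Z=I+Y.$$
The added term lies outside the support of $S$, and its entries are $O(1/m)=o(\tau_1)$. On $F$ we have $Z=I+o(1)$. On $F^\perp$, the Schur complement of $Z$ on $E$ is exactly $I-\bar\Pi|_E$. Hence $Z\succeq0$, its kernel has dimension two, and $Z=I-\bar\Pi+o(1)$.

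Let $\Pi=\bar\Pi+o(1)$ be the projection onto this kernel. Finally, define
$$L=\Pi\bar L\Pi,\qquad R=S-L,\qquad \Sigma=R^{-1}-Y.$$
Then $R=\bar R+o(1)\succ0$ and $\Sigma=\bar R^{-1}+\bar\Pi+o(1)\succ0$. Conditions (2.3) hold with strict complementarity, and $\operatorname{rank}L=2$. Denote this KKT point by $v^*$. Both $v^*$ and the data are invariant under $\mathfrak G$.

### 4.2 Their linearization

Let $P_S(t)$ act as the identity on $\Omega$, multiply the switching entries by $t_1,t_2$, and annihilate all other entries. In particular, $P_S(0)=P_S$.

**Lemma 4** *There are admissible triples $\bar P(t)=(\bar P_R,\bar P_S(t),\bar P_L)$, commuting with $\mathfrak G$, with the following properties.*

(a) *$P_S(t)=\bar P_S(t)+o(1)$ uniformly in $t$. At arguments within $o(1)$ of those at $v^*$, the derivatives of the other two proximal maps are $\bar P_R+o(1)$ and $\bar P_L+o(1)$.*

(b) *There is an orthogonal decomposition*
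$$\bar A(t):=A(\bar P(t))=A^\circ(t)\oplus B.$$
*The space of the first summand is fixed pointwise by $\mathfrak G$. The map $B$ is an orthogonal sum of copies of matrices from a finite list independent of $m$ and $t$.*

(c) *If $N=I$, $0<\gamma<(1+\sqrt5)/2$ and $\delta$ is small enough, independently of $m$, then $\rho(B)<1$.*

(d) *The coherence at $v^*$ tends to $c$.*

*Proof* Define $\bar P_R$ and $\bar P_L$ as in Section 2.2, using $\bar R$ and $\bar L-(I-\bar\Pi)$. The claim for $\bar P_R$ in (a) follows from its formula. The derivative of the semidefinite projection at a nonsingular matrix $W$ is
$$X\longmapsto\frac1{2\pi i}\oint z(z-W)^{-1}X(z-W)^{-1}\,dz,$$
where the contour surrounds the positive spectrum. One fixed contour works for all the matrices under consideration. This proves the claim for $\bar P_L$.

Let $\mathcal D$ be the space of matrices supported on the $m$ diagonal blocks, and let $\Pi_E,\Pi_F$ be the projections onto $E,F$. For $X\in\mathcal D$ we have $\|X\Pi_E\|=\|X\|/\sqrt m$ in Frobenius norm. Therefore
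$$\|X-\Pi_FX\Pi_F\|\le2\|X\|/\sqrt m .$$
The projections onto $\mathcal D$ and $\mathcal D'=\Pi_F\mathcal D\Pi_F$ thus differ by $o(1)$. Define $\bar P_S(t)$ by replacing the former with the latter in $P_S(t)$. This completes (a).

The fixed vectors of $\bar P_L$ lie in the $E\times E$ block, on which $\bar P_S(t)$ vanishes. So the triple is admissible.

Each of the following spaces of symmetric matrices is invariant under all three maps.

1. *The block $(E\oplus O)\times e$.* Here
$$\bar R^{-1}(xe^T+ex^T)\bar R^{-1}=(C^{-1}x)e^T+e(C^{-1}x)^T.$$
The other two maps act on $x$ as $P_S^\circ(t)$ and $L_0(I+L_0)^{-1}$. We recover exactly (3.1).
2. *The blocks $(E\oplus O)\times(E\oplus O)$ and $(E\oplus O)\times F$.* The first carries a triple independent of $m$. The second carries $m-1$ copies of such a triple. On both,
$$\|\bar P_R\|\le\delta\|C\|\max\{\delta\|C\|,\|S_0\|\}.$$
3. *The blocks $F\times e$, $e\times e$ and $F\times F$.* On these, $\bar P_L=0$. The first two carry copies of fixed triples. On the third, $\mathcal D'$ is invariant under congruence by $S_0^{-1}\otimes I$. Hence $\bar P_R$ and $\bar P_S$ commute, and the triple splits into scalar triples from a fixed finite list.

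This proves (b). Lemma 2 applies to the third group, and to the second when $\delta$ is small. This gives (c).

For (d), the projection onto $\mathcal T$ differs by $o(1)$ from $X\mapsto\bar\Pi X+X\bar\Pi-\bar\Pi X\bar\Pi$. The range of $L_0$ involves only coordinates $1,\dots,4$. So the product of this map with $\bar P_S(0)$ vanishes outside the block $E\times e$. On that block its norm is $f_S^Tf_L=c$. □

### 4.3 Classification of the corrections

**Theorem 1** *Fix $\beta,\gamma>0$, a nonsingular $N=(n_{ij})$ and an order of the blocks. The matrix $H$ is SPD if and only if*
$$n_{21}-n_{12}=n_{22}>0\quad\text{and}\quad\det N>0.\tag{4.1}$$

(a) *If (4.1) holds, then for all sufficiently small $\alpha>0$, independently of the problem, the scheme (1.3)–(1.4) converges on every problem (1.1) with a KKT point. Every KKT point is Lyapunov stable.*

(b) *If (4.1) fails, there is a nonempty open set of data for which (1.2) has a unique KKT point $v^*$, and $\rho(T_\alpha'(v^*))>1$ for every $\alpha>0$. In particular, $v^*$ is Lyapunov unstable for every step size.*

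*Proof* The first assertion follows from
$$H_0^{-1}=\begin{pmatrix}n_{11}-n_{12}&n_{12}\\n_{21}-n_{22}&n_{22}\end{pmatrix}.$$
Part (a) is the result of He and Yuan recalled in (2.2).

For (b), choose a suitable $c$ and use the instances of Section 4.1. By Lemma 4, $T_1'(v^*)=\bar A(0)+o(1)$. The spectrum of $\bar A(0)$ lies in a fixed finite set, and its resolvent is bounded uniformly in $m$ on compact sets avoiding that set.

Surround the eigenvalue of Lemma 3(a) by a small circle. The corresponding Riesz projection of $T_1'(v^*)$ is nonzero for large $m$. So $T_1'(v^*)$ has an eigenvalue $z$ with $\operatorname{Re}z>1$. By Lemma 1 and the resolvent bound, $1$ is not an eigenvalue.

Fix such an $m$. By the implicit function theorem, all nearby data have an isolated, strictly complementary KKT point with the same two spectral properties. It is unique because the KKT set is convex. Finally, $T_\alpha'(v^*)$ has the eigenvalue $1+\alpha(z-1)$, whose real part exceeds $1$. □

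*Remark 1* If $N$ has unit diagonal, (4.1) says that $N$ has the form (1.5) with $1+\tau-\tau^2>0$. The shape of the correction proposed in [7] is therefore forced by stability on the single application (1.2). No diagonal $N$ satisfies (4.1), so separate relaxation factors for the blocks cannot replace it.

## 5 Nonconvergence of the direct extension

Instability alone does not exclude convergence. The iteration map is not injective, so an orbit could leave the solution and later land on its stable manifold. We now rule this out for almost all starting points in a neighborhood of the solution.

### 5.1 A measure lemma

The following lemma is in the spirit of the saddle-avoidance results of [10]. A cone condition, of the kind used for inertial manifolds [15], replaces local invertibility.

**Lemma 5** *Let $X=X_c\oplus X_h$ be finite dimensional, with norm $|x|=|x_c|+|x_h|$, and put $\Psi(x)=|x_c|-|x_h|$. Let $U\subset X$ be open and $T:U\to U$ Lipschitz. Suppose that, for some $\varrho\in(0,1)$ and $\eta>0$,*
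$$\Psi(Tx-Ty)\ge\varrho\Psi(x-y)+\eta|x-y|\qquad(x,y\in U).\tag{5.1}$$
*Suppose also that $T$ is $C^1$ near a fixed point $x^*$, and that $\rho(T'(x^*))>1$. Then the points whose orbits converge to $x^*$ form a Lebesgue null set.*

*Proof* The matrix $A=T'(x^*)$ satisfies $\Psi(Ax)\ge\varrho\Psi(x)+\eta|x|$. It has no eigenvalue of modulus $\varrho$. Otherwise, some real sequence $\varrho^{-k}A^kx$ would be bounded and bounded away from zero, while $\Psi$ increased without bound along it.

Let $X_-$ and $X_+$ be the spectral subspaces for $|z|<\varrho$ and $|z|>\varrho$. If $x\neq0$ and $\Psi(x)\ge0$, then
$$\Psi(A^kx)\ge\varrho^{k-1}\eta|x|.$$
Hence $\Psi<0$ on $X_-\setminus\{0\}$. For $x\in X_+$ we have $\Psi(x)\ge\varrho^k\Psi(A^{-k}x)\to0$. Thus $X_+\cap X_h=\{0\}$, and $\dim X_-\ge\dim X_h$.

Let $\mathcal V$ be the compact set of subspaces of dimension $\dim X_c$ on which $\Psi\ge0$. It follows that $X=W\oplus X_-$ for every $W\in\mathcal V$.

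Now split $X=X^u\oplus X^s$ according to $|z|>1$ and $|z|\le1$. Choose norms in which $A$ expands $X^u$ by a factor exceeding both $1$ and $\|A|_{X^s}\|$. Since $X_-\subset X^s\ne X$, no member of $\mathcal V$ lies in $X^s$. By compactness, there is $\nu>0$ such that every member of $\mathcal V$ meets the open cone
$$\mathcal C=\{x:\|x^u\|>\nu\|x^s\|\}.$$
All matrices close enough to $A$ preserve $\mathcal C$ and uniformly expand $\|x^u\|$ on it. Hence there is a closed ball $\mathcal B$ around $x^*$ such that the difference of two orbits remaining in $\mathcal B$ never lies in $\mathcal C$.

It suffices to show that each set
$$U_k=\{x\in U:T^jx\in\mathcal B\text{ for all }j\ge k\}$$
is null. Otherwise, by Rademacher's theorem, some $U_k$ contains a density point $x$ at which $T^k$ is differentiable. Iterating (5.1) gives $\Psi((T^k)'(x)y)\ge\varrho^k|y|$ for $y\in X_c$. So $(T^k)'(x)X_c\in\mathcal V$, and we can choose $y$ with $(T^k)'(x)y\in\mathcal C$.

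By density, there are points $x_s=x+sy+o(s)$ in $U_k$ as $s\downarrow0$. For small $s$ we get $T^kx_s-T^kx\in\mathcal C$, a contradiction. □

### 5.2 The counterexample

**Theorem 2** *Let $N=I$. Fix $\beta>0$, $0<\gamma<(1+\sqrt5)/2$, an order of the blocks, and $\chi_0>0$. There are a dimension $n$, a nonempty open set $\mathcal O$ of data and a bounded open set $U$ of starting points such that the following hold for all data in $\mathcal O$.*

(a) *Problem (1.2) has a unique KKT point, and it lies in $U$. This point is strictly complementary, $\operatorname{rank}L=2$, the matrix $S$ has at most $8n$ nonzero entries, and $\chi<\chi_0$.*

(b) *For every $\alpha\in(0,1]$ and Lebesgue almost every $v^0\in U$, the iterates of (1.3)–(1.4) remain in $U$, and the primal sequence $(u_1^k,u_2^k,u_3^k)$ does not converge.*

*Proof* Choose $c<\min\{\chi_0,1\}$, then the model problem of Lemma 3(a)–(c), and then $\delta$ as in Lemma 4(c). We take $m$ large last. Translate $v^*$ to the origin. Write $x=x_{\rm s}+x_\perp$, where $x_{\rm s}$ is the average of $x$ over $\mathfrak G$.

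By Lemmas 3(b) and 4, there is $\vartheta_1<1$, independent of $m$, such that
$$\|x\|_*=\sum_{j\ge0}\vartheta_1^{-j}\|\bar A(1)^jx\|$$
is equivalent to the Frobenius norm uniformly in $m$. This norm is $\mathfrak G$-invariant, and $\|\bar A(1)x\|_*\le\vartheta_1\|x\|_*$. For a constant $M$ to be chosen, put
$$U=\{x:\ \|x_{\rm s}\|_*<M\tau_1,\ \ \|x_\perp\|_*<\tau_1/m\}.$$

**Step 1: only the switching entries can cross a threshold.** Let $x\in\overline U$. The proximal maps are nonexpansive and commute with $\mathfrak G$. At $x_{\rm s}$, their arguments therefore differ from those at the solution by invariant matrices of Frobenius norm $O(\tau_1)$.

Each entry outside the last $3\times3$ block has at least $m$ equal copies, so it moves by $O(\tau_1/\sqrt m)$. Passing from $x_{\rm s}$ to $x$ adds $O(\tau_1/m)$. At the solution, the soft-thresholding argument has modulus at least $2\tau_1$ on the support of $S$ and $o(\tau_1)$ off it. None of these entries can reach a threshold.

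In the last $3\times3$ block, the nonzero entries of $S$ have modulus at least $\sqrt{\tau_1}$. They cannot reach a threshold either. On the switching entries, soft thresholding has secant slopes in $[0,1]$. For the other two proximal maps, average their derivatives along segments and use Lemma 4(a). We obtain
$$T_1x-T_1y=(\bar A(t)+o(1))(x-y)\qquad(x,y\in\overline U),\tag{5.2}$$
where $t=t(x,y)\in[0,1]^2$ and the error is uniform.

**Step 2: $U$ is invariant.** On a switching entry, both the argument and the output vanish at the solution, and soft thresholding differs from the identity by at most $\tau_1$. Hence
$$T_1x=(\bar A(1)+o(1))x+b(x),\qquad\|b(x)\|_*\le M_0\tau_1,$$
with $M_0$ independent of $M$ and $m$. Choose $M$ so that $\vartheta_1+M_0/M<1$. The vector $T_1x_{\rm s}$ is invariant, and
$$\|T_1x_{\rm s}\|_*\le(\vartheta_1+M_0/M+o(1))M\tau_1.$$

By Lemma 4(b), $\bar A(t)x_\perp=\bar A(1)x_\perp$, and this vector has zero average. Applying (5.2) with $y=x_{\rm s}$ gives
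$$\|(T_1x)_\perp\|_*\le(\vartheta_1+o(1))\tau_1/m,\qquad
\|(T_1x)_{\rm s}-T_1x_{\rm s}\|_*=o(\tau_1/m).$$
Thus $T_1(\overline U)\subset U$ for large $m$. Since $U$ is convex, $T_\alpha(U)\subset U$ for all $\alpha\in(0,1]$.

**Step 3: the cone condition.** Let $\vartheta$ be as in Lemma 3(c). Let $z_1,\dots,z_l$ be the distinct eigenvalues in the finite list for $B$, with one taken from each conjugate pair. Put
$$\nu=\frac{1-\vartheta}{6(l+1)}.$$
On the real spectral subspace of each $z_j$, use the Euclidean norm of a scaled real Jordan basis in which the nilpotent part has norm at most $\nu/2$. Use the same basis in all copies of a matrix. Add these $l$ norms and the norm of Lemma 3(c). The resulting norm $|\cdot|$ is equivalent to the Frobenius norm uniformly in $m$, and it does not depend on $\alpha$.

Given $\alpha\in(0,1]$, choose $\varrho_0$ in the middle third of $[\vartheta,1]$ at distance at least $\nu$ from each of the numbers
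$$1-\frac{1-|1+\alpha(z_j-1)|}{\alpha}.$$
This is possible because $2l\nu<(1-\vartheta)/3$. Put $\varrho=1-\alpha(1-\varrho_0)$. Then $|1+\alpha(z_j-1)|$ differs from $\varrho$ by at least $\alpha\nu$. Adjoin the spectral subspace of $z_j$ to $X_c$ if this modulus exceeds $\varrho$, and to $X_h$ otherwise.

The function $\Psi$ is $1$-Lipschitz for $|\cdot|$ and additive over the summands. Consider the quantity
$$\Psi\big((1-\alpha)x+\alpha\bar A(t)x\big)-\varrho\Psi(x).$$
On each spectral subspace of $B$, it is at least $\alpha\nu|x|/2$. On the space of the model problem, Lemma 3(c) bounds it below by
$$\alpha(1-\varrho_0)|x_c|+\alpha(\varrho_0-\vartheta)|x_h|-\alpha\frac{1-\vartheta}6|x|\ \ge\ \alpha\frac{1-\vartheta}6|x|.$$
The error in (5.2) is also multiplied by $\alpha$. So, for one sufficiently large $m$, every $T_\alpha$ satisfies (5.1) on $U$ with $\eta=\alpha\nu/4$.

**Step 4: nearby data.** Fix $m$ large enough for Steps 1–3, for $\chi<\chi_0$, and for the proof of Theorem 1(b). The threshold margins and the inclusion $T_1(\overline U)\subset U$ are strict. The derivatives of the two smooth proximal maps depend continuously on the data. Hence Steps 1–3 remain valid on an open neighborhood $\mathcal O$ of the data, with $\eta=\alpha\nu/8$.

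After shrinking $\mathcal O$, the proof of Theorem 1(b) gives a unique KKT point in $U$ with $\rho(T_\alpha')>1$. Its support and rank are unchanged, and its coherence varies continuously. This proves (a).

By Lemma 5, almost every orbit in $U$ fails to converge to this point, and therefore fails to converge at all. Suppose that the primal sequence of such an orbit converged. Then $x_2^k,x_3^k$ would converge by (1.4). So would $p_R^k=\Sigma-(u_R^k)^{-1}$, since $u_R^k$ stays in a compact set of positive definite matrices. The definition of $p_R^k$ would then make $\lambda^k$ converge, a contradiction. □

*Remark 2* Take $(\Sigma,\tau_1,\tau_2)\in\mathcal O$, keep the weights fixed, and replace $\Sigma$ by the sample covariance of independent observations from $\mathcal N(0,\Sigma)$. By the law of large numbers, Theorem 2 applies with probability tending to one as the sample grows.

## 6 Local convergence without correction

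Theorem 2 shows that small coherence alone does not protect the direct extension. It does give local protection when it is small relative to the conditioning of the solution.

**Theorem 3** *Let $N=I$, $\gamma=1$ and $\alpha\in(0,1]$, and let $R$ be the first or the last block. Suppose that (1.2) has a strictly complementary KKT point with*
$$\chi<\frac1{6\sqrt\kappa},\qquad\kappa=\frac{\lambda_{\max}(R)}{\lambda_{\min}(R)}.$$
*Then, for every $\beta>0$, the scheme converges linearly to this point from all sufficiently close starting points.*

*Proof* The rescaling in Section 2 preserves $\chi$ and $\kappa$, so let $\beta=1$. It suffices to prove $\rho(A(P))<1$ for the derivatives $P$ at the solution. They form an admissible triple because $\chi<1$. By Lemma 1, we need only consider eigenvalues $z\ne1$ with $|z|\ge1$.

In (2.4) we now have $\phi=1/w$ and $\operatorname{Re}\phi\ge1/2$. By conjugation, we may assume $\operatorname{Im}\phi\ge0$. Let $i<j$ be the positions of the blocks other than $R$, and put $s=u_i+u_j$. Use $p_R=\mathcal Hu_R$ to eliminate $u_R$. For either position of $R$, this gives
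$$p_j=-W(\mathcal H)s,\qquad p_i=p_j+wu_j,\qquad W(h)=\frac{\phi h+1}{h+\phi}.$$
With $a=u_i^*p_i+u_j^*p_j\ge0$, it follows that
$$u_i^*u_j=\phi\,\big(s^*W(\mathcal H)s+a\big).\tag{6.1}$$
The vectors $u_S$ and $u_L$ lie in the complexifications of $\Omega$ and $\mathcal T$. Hence
$$|u_i^*u_j|\le\frac{\chi}{2(1-\chi)}\|s\|^2,\qquad\frac{\chi}{2(1-\chi)}<\frac1{10\sqrt\kappa}.\tag{6.2}$$

We claim that some $\psi\in[0,\pi/2)$ satisfies
$$|\phi|\operatorname{Re}\big(e^{\mathrm i\psi}W(h)\big)\ge\frac1{10\sqrt\kappa}\quad\text{for every eigenvalue $h$ of }\mathcal H.\tag{6.3}$$
Write $\phi=x+\mathrm iy$. Then
$$W(h)=\frac{(1+h^2)x+h(1+|\phi|^2)+\mathrm i(h^2-1)y}{h^2+2hx+|\phi|^2}.$$
Since $x\ge1/2$, this formula gives three estimates.

- If $h\ge1$ or $|\phi|\le1$, then $\operatorname{Re}W\ge1/2$. Indeed, twice the real part of the numerator exceeds the denominator by at least $1+h+(2h-1)|\phi|^2\ge0$.
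- If $h\le1\le|\phi|$, then $|\phi|\operatorname{Re}W\ge(\tfrac12+h|\phi|^2)/(4|\phi|)\ge\sqrt{2h}/4$.
- If $h\ge1$, then $\operatorname{Im}W/\operatorname{Re}W\le h^2|\phi|/(h^2/2+h|\phi|^2)\le\sqrt{h/2}$.

Also, comparing the terms of $|\phi h+1|^2$ and $|h+\phi|^2$ gives $|\phi W|\ge\min\{|\phi|^2,1\}\ge1/4$.

If all eigenvalues of $\mathcal H$ are at least $1/\kappa$, the first two estimates give (6.3) with $\psi=0$. Otherwise all of them are at most $\kappa$, because $\mathcal H$ has condition number $\kappa^2$. In that case take $\tan\psi=(2\kappa)^{-1/2}$. For $h\ge1$, the first and third estimates bound the left side of (6.3) below by $(\cos\psi)/8>1/10$. For $h\le1$ we have $\operatorname{Im}W\le0$, and the left side is at least
$$|\phi W|\sin\psi\ge\frac1{4\sqrt{3\kappa}}.$$
This proves (6.3).

By (6.1) and (6.3), $|u_i^*u_j|\ge\|s\|^2/(10\sqrt\kappa)$. Together with (6.2), this forces $s=0$. Since $\chi<1$, we get $u_i=u_j=0$. Then $u_R=0$, and the eigenvector vanishes. □

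## 7 Conclusions

The structure of latent variable graphical model selection does not make the direct extension of ADMM convergent. The failure occurs on an open set of data, for almost every nearby starting point, and at arbitrarily small coherence. Among the corrections (1.4), stability on this one application already forces the matrix $H$ of He and Yuan to be symmetric positive definite. Theorem 3 describes a regime in which the uncorrected method is locally reliable, and Theorem 2 shows that its dependence on conditioning cannot be removed.

The results have the following limits.

- The instances are constructed after $\beta$ and $\gamma$ are fixed, and we give no explicit bound on their dimension.
- Theorem 2 concerns starting points in a neighborhood of the solution, and not a prescribed cold start.
- For general $N$ violating (4.1), we prove instability. Almost-everywhere nonconvergence is proved for $N=I$, $\alpha\le1$ and $\gamma<(1+\sqrt5)/2$.
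- Corrections that mix the multiplier with the primal variables are not classified.

It would be useful to know whether the exponent of $\kappa$ in Theorem 3 is optimal, and whether a condition of this type can give global convergence.
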